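# Minimax exponents for kink estimation with long-range dependent errors and non-regular innovations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately a kink of an otherwise $s$ times differentiable regression function can be located, for $s\ge2$. The design is i.i.d. The errors are homoscedastic and form an invertible linear process with coefficients $j^{-(1+\alpha)/2}L(j)$, where $0<\alpha<1$ and $L$ is bounded and slowly varying. Wishart and Kulik gave the rate $n^{-s/(2s+1)}$ and conjectured that it is optimal. Suppose the innovations have a known bounded support, and their density behaves like the distance to the nearer endpoint raised to the power $\gamma-1$, with $0<\gamma<2$. For unknown $L$ we show that the minimax rate is, up to logarithms, their rate with the exponent multiplied by $(2+2\alpha)/(2+\gamma\alpha)>1$. We also find the worst-case exponent for known $L$, which is strictly larger. For unknown $L$, no innovation law with finite variance permits a multiplier above $1+\alpha$, and this ceiling cannot be lowered.

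## 1. Introduction

Consider observations $\{X_i,Y_i\}_{i=1}^n$ from the random design model
$$Y_i=\mu(X_i)+\varepsilon_i,\qquad \varepsilon_i=\sum_{j\ge0}c_j\eta_{i-j}.\tag{1}$$
The innovations $\eta_i$ are i.i.d., $c_0=1$, and $c_j=j^{-(1+\alpha)/2}L(j)$ with $L$ slowly varying, so the errors are long-range dependent (LRD). The slope of $\mu$ jumps at an unknown point $\theta$, called the kink, which is to be estimated.

Wishart and Kulik (2010) state the rate $n^{-s/(2s+1)}$ for this problem, where $s$ is the smoothness of $\mu$ away from $\theta$. They conjecture that it is minimax. Their Assumption (A) leaves both $L$ and the innovation density free, and we ask how far the rate can be improved within that freedom.

A sharp edge in the innovation density carries much information about $\theta$. However, the edge is visible only after the filter $(c_j)$ has been inverted, and an unknown $L$ limits the accuracy of the inversion. We determine the resulting exponent, which depends on $\alpha$.

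### 1.1. Existing Results

In Gaussian white noise, optimal change-point rates are due to Goldenshluger, Tsybakov and Zeevi (2006). Cheng and Raimondo (2008) developed their method for kinks, and Bengs and Holzmann (2019) obtained optimal rates and adaptive confidence sets. Wishart (2011) proved a lower bound for kinks under fractional Gaussian noise, which corresponds to a fixed design. With an i.i.d. design, long memory does not slow the classical rate for estimating the shape of $\mu$ (Efromovich, 1999; Yang, 2001). Removing serial correlation with an estimated filter improves the variance at that rate (Xiao, Linton, Carroll and Mammen, 2003).

For independent errors with an edge of order $\gamma$, the regression function can be estimated at the faster rate $n^{-s/(1+\gamma s)}$. See Hall and Van Keilegom (2009), Meister and Reiß (2013), Jirak, Meister and Reiß (2014), and Drees, Neumeyer and Selk (2019). Feigin and Resnick (1994) exploit an edge in autoregressions of fixed order. Yi and Neykov (2024) study how the dimension affects estimation of the whole coefficient vector in linear regression with uniform noise.

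These results do not cover a non-regular problem whose nuisance parameter is an infinite filter. The main new ingredient here is the lower bound for that situation. It shows that the unknown coefficients can absorb a change in $\mu$ at exactly those times when an innovation lies near the edge.

### 1.2. Article Outline

Section 2 gives the assumptions and Section 3 the results. Section 4 constructs the estimator and derives the upper bounds from three lemmas. Section 5 proves those lemmas and the lower bounds.

## 2. Preliminaries

### 2.1. Smoothness Assumptions

Fix an integer $s\ge2$ and a constant $B\ge2$. We use a version of Wishart and Kulik's class with uniform constants.

**Definition 1.** The class $\mathscr F_s$ consists of the functions $\mu(x)=g(x)+a(x-\theta)_+$ on $[0,1]$ with $\theta\in[\frac14,\frac34]$, $B^{-1}\le|a|\le B$, $g\in C^s$ and $\max_{0\le j\le s}\|g^{(j)}\|_\infty\le B$.

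### 2.2. Dependence Assumptions

Fix $0<\alpha<1$ and write $c(z)=\sum_jc_jz^j$.

**Definition 2.** The class $\mathscr C_\alpha$ consists of the sequences with $c_0=1$ and $c_j=j^{-(1+\alpha)/2}L(j)$ for $j\ge1$, where $L$ is slowly varying, $0<L\le B$, and $|c(z)|\ge B^{-1}$ for $|z|<1$.

Let $d=(1-\alpha)/2$. The fractional filter $c^0(z)=(1-z)^{-d}$ belongs to $\mathscr C_\alpha$. Indeed, $|c^0(z)|\ge2^{-1/2}$, and $j^{(1+\alpha)/2}c_j^0$ lies in $(0,1]$ and tends to $1/\Gamma(d)$. The lower bounds use only the neighbourhood
$$\mathscr N_\alpha=\{c\in\mathscr C_\alpha:\ |c_j/c_j^0-1|\le1/\log(j+2)\text{ for all }j\ge1\}.$$

Throughout, the $X_i$ are i.i.d. on $[0,1]$, with a density $f_X$ bounded away from zero and infinity. They are independent of the $\eta_i$, which have mean zero and variance $\sigma_\eta^2\in(0,\infty)$. After normalising the errors, (1) is the LRD-error model of Wishart and Kulik with a constant scale function. Non-regularity is described by the following condition, in which $0<\gamma<2$.

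**(E$_\gamma$)** The innovation density $f_\eta$ is supported on $[-1,1]$ and is $C^1$ on $(-1,1)$. On that interval, $f_\eta(x)\asymp(1-|x|)^{\gamma-1}$ and $|f_\eta'(x)|\lesssim(1-|x|)^{\gamma-2}$.

The uniform density satisfies (E$_1$), and the density proportional to $(1-x^2)^{\gamma-1}$ satisfies (E$_\gamma$).

The symbol $\lesssim$ hides a constant independent of $n,\mu,c$, and $\lessapprox$ also hides a fixed power of $\log n$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. For a matrix of full row rank, $M^+=M^T(MM^T)^{-1}$. The sample size is always taken to be large.

## 3. Main Result

For a class of filters $\mathscr A$, let
$$\mathcal R_n(t,\mathscr A)=\inf_{\widehat\theta}\ \sup_{\mu\in\mathscr F_s,\ c\in\mathscr A}\mathbb P\big(|\widehat\theta-\theta|\ge t\big).$$
The estimator may depend on the laws of $X_1$ and $\eta_1$. Let $\mathcal R_n^*$ be the same quantity when it may also depend on $c$.

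**Theorem 1 (unknown filter).** *Assume (E$_\gamma$) and put*
$$\rho_1=\frac{s}{2s+1}\cdot\frac{2+2\alpha}{2+\gamma\alpha}.$$
*There is a constant $\kappa$ such that*
$$\liminf_n\mathcal R_n(n^{-\rho_1}\log^{-\kappa}n,\mathscr N_\alpha)\ge\tfrac12,\qquad \lim_n\mathcal R_n(n^{-\rho_1}\log^{\kappa}n,\mathscr C_\alpha)=0.$$

**Theorem 2 (known filter).** *Assume (E$_\gamma$) and put*
$$\rho_2=\min\Big\{\frac{s}{2s+1}\Big(1+\alpha-\frac{\gamma\alpha}2\Big),\ \frac{s}{1+\gamma s}\Big\}.$$
*There is a constant $\kappa$ such that $\liminf_n\mathcal R_n^*(n^{-\rho_2}\log^{-\kappa}n,\mathscr N_\alpha)\ge\frac12$. For every $\rho<\rho_2$, $\mathcal R_n^*(n^{-\rho},\mathscr C_\alpha)\to0$.*

**Theorem 3 (a ceiling for all innovations).** *For every innovation law with mean zero and finite positive variance, there is a constant $\kappa$ such that*
$$\liminf_n\mathcal R_n\big(n^{-(1+\alpha)s/(2s+1)}\log^{-\kappa}n,\mathscr N_\alpha\big)\ge\tfrac12 .$$

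Letting $\gamma\downarrow0$ in Theorem 1 shows that $1+\alpha$ cannot be replaced by a smaller number in Theorem 3. The exponents satisfy
$$\frac s{2s+1}<\rho_1<\rho_2\le\frac{s}{1+\gamma s}.$$
For uniform innovations, $s=3$ and $\alpha=\frac12$, these four numbers are $\frac37,\frac{18}{35},\frac{15}{28},\frac34$. In that example the kink can be located faster than $n^{-1/2}$, although each error $\varepsilon_i$ has unbounded support.

Thus the conjectured optimality fails for every innovation density satisfying (E$_\gamma$). Moreover, not knowing $L$ costs a power of $n$, even when its limit is known. As $\alpha\downarrow0$, the possible gain disappears for all innovation laws.

A heuristic explains $\rho_1$. Lags beyond $p$ blur the edge by $u=p^{-\alpha/2}$. About $nu^\gamma$ innovations lie that close to the edge, and each resolves about one coefficient, so $p\asymp nu^\gamma$. The blurred density has Fisher information $u^{\gamma-2}$. The effective sample size is therefore $nu^{\gamma-2}=n^{(2+2\alpha)/(2+\gamma\alpha)}$.

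*Remark 1.* If $f_\eta$ has finite Fisher information, the exponent $s/(2s+1)$ cannot be improved; see the comment after Lemma 4. Our lower bounds also hold in any larger model. The upper bounds are proved only for constant scale, and LRD designs are not considered. The estimator is not computationally efficient, and we have not optimised the logarithms.

## 4. Kink estimation method

Assume (E$_\gamma$). The estimator repeats one refinement a fixed number $R_0$ of times, on consecutive blocks of $2n_0$ observations, where $n_0=\lfloor n/(2R_0)\rfloor$. "With high probability" means with probability tending to one uniformly over $\mathscr F_s\times\mathscr C_\alpha$.

### 4.1. Tuning Parameters

Put
$$\beta_1=\frac{\alpha}{2+\gamma\alpha},\qquad \beta_2=\min\Big\{\frac\alpha2,\frac s{1+\gamma s}\Big\},\qquad \Psi(\beta)=\frac{s\{1+(2-\gamma)\beta\}}{2s+1}.$$
Then $\beta_1<\beta_2$ and $\rho_j=\Psi(\beta_j)$. Take $\beta=\beta_1$ if $c$ is unknown, and any $\beta\in(0,\beta_2)$ if it is known. Let $p=\lceil n^{2\beta/\alpha}\rceil$ and $p'=\lceil p\log^2n\rceil\le n_0$.

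A refinement starts from a pilot $m\in\mathscr F_s$ computed from earlier blocks. We assume that, for a given deterministic $e\lesssim1$,
$$\inf_{a\in\mathbb R}\|\mu-m-a\|_\infty\le e\quad\text{with high probability.}\tag2$$
Define
$$u=(e+p^{-\alpha/2})\log^{5/\gamma}n,\qquad k=\frac{n(u\wedge1)^\gamma}{\log n},\qquad h^{-1}=\big\lceil(k/u^2)^{1/(2s+1)}\big\rceil,\qquad\delta=h^s\log^2n .$$
We have $u\ge n^{-\beta}$ and $k\gtrsim n^{1-\gamma\beta}\log^4n$. Since $\beta<s/(1+\gamma s)$, the product $kh\asymp(k^su)^{2/(2s+1)}$ exceeds a positive power of $n$. So does $h^{-1}$. Hence
$$h^s\asymp u/\sqrt{kh},\qquad\delta=o(u),\qquad\delta=o(h).\tag3$$
Below, $i$ ranges over the last $n_0$ times of the current block.

### 4.2. Prediction Step

A *candidate* is a vector $(\pi_1,\dots,\pi_{p'},a)$ with entries in $n^{-3}\mathbb Z\cap[-n^2,n^2]$. Its prediction at time $i$ is
$$\widehat\varepsilon_i(\pi,a)=a-\sum_{j=1}^{p'}\pi_j\{Y_{i-j}-m(X_{i-j})\}.$$
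If $c$ is unknown, all candidates are admitted. If $c$ is known, only $a$ varies, and the $\pi_j$ are the coefficients of $1/c((1-1/p)z)$ rounded to the grid. The set $\Theta$ of admitted candidates has $\log|\Theta|\lesssim p\log^3n$ in the first case, where $p\asymp n^{1-\gamma\beta}$. In the second case $\log|\Theta|\lesssim\log n$. In both cases
$$\log_2|\Theta|\le k/2.\tag4$$

We use the halving algorithm of online learning (see Littlestone, 1988). Let $\widehat\varepsilon_i$ be a median of the predictions of the candidates not yet discarded, or zero if none remain. After observing $(X_i,Y_i)$, discard every candidate for which
$$|Y_i-m(X_i)-\widehat\varepsilon_i(\pi,a)|>1+u.$$
Put $\Delta=\mu-m$, $\bar\Delta=\int\Delta f_X$ and $\zeta_i=\varepsilon_i-\widehat\varepsilon_i+\bar\Delta$. The corrected responses are
$$Z_i=Y_i-\widehat\varepsilon_i=\mu(X_i)-\bar\Delta+\zeta_i .$$
The first lemma says that the new errors have an edge, up to a blur of order $u$.

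**Lemma 1.** *With high probability, $\#\{i:|\zeta_i|>1+2u\}\le k/2$ and $\#\{i:\zeta_i\ge1-4u\}\gtrsim k\log n$.*

### 4.3. Edge Fitting Step

Divide $[0,1]$ into windows of length $h$. On each window $W$, let $\widehat Q$ be a polynomial of degree less than $s$ minimising the convex function
$$Q\mapsto\sum_{i:X_i\in W}\Big[u\log\big(1+\exp\{(Z_i-Q(X_i))/u\}\big)+\frac{k}{n_0}Q(X_i)\Big].\tag5$$
Set $\widehat Q=0$ on $W$ if there is no minimiser. This is a smoothed quantile regression at an extreme level (compare Chernozhukov, 2005).

**Lemma 2.** *With high probability there is a number $a_*$ such that $|\widehat Q(x)-\mu(x)-a_*|\le\delta$ whenever $|x-\theta|>h$.*

### 4.4. Localisation Step

Fix a sequence of pairs $(\tilde\mu,\tilde a)$ that is dense in $\mathscr F_s\times\mathbb R$, with distance measured by the sup-norm, the kink location and $\tilde a$. Select the first pair satisfying
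$$|\tilde\mu(x)+\tilde a-\widehat Q(x)|\le2\delta$$
at all points at distance at least $2h$ from the kink of $\tilde\mu$. If there is none, select the first pair of the sequence. Call the selected function $\widehat\mu$ and its kink $\widehat\theta$.

**Lemma 3.** *On the event of Lemma 2, $|\widehat\theta-\theta|+\inf_a\|\widehat\mu-\mu-a\|_\infty\lesssim\delta$.*

### 4.5. Iterated Estimator of the Kink

Start from any $m\in\mathscr F_s$ and $e=4B$. After each refinement, take $\widehat\mu$ as the next pilot and $\delta\log n$ as the next $e$. Lemma 3 shows that (2) is preserved.

If $e\lessapprox n^{-y}$ with $y\ge0$, the definitions give $\delta\lessapprox n^{-\Psi(y\wedge\beta)}$. The map $\Psi$ is an increasing affine contraction, and its fixed point $s/(1+\gamma s)$ exceeds $\beta$. Starting from $y=0$, we therefore reach $y>\beta$ in a number of steps that does not depend on $n$. One more step gives $|\widehat\theta-\theta|\lessapprox n^{-\Psi(\beta)}$ with high probability. This determines $R_0$ and proves the upper bounds of Theorems 1 and 2.

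## 5. Mathematical Appendix

### 5.1. Proofs for Section 4

**Proof of Lemma 1.** We first find a candidate that is never discarded. Let $\lambda=1-1/p$ and $1/c(\lambda z)=\sum_j\pi_j^*z^j$. Since $|1/c|\le B$, we have $\pi_0^*=1$, $|\pi_j^*|\le B\lambda^j$ and $\sum_j(\pi_j^*)^2\le B^2$.

The linear process $\sum_{j\ge0}\pi_j^*\varepsilon_{i-j}-\eta_i$ has transfer function $\{c(z)-c(\lambda z)\}/c(\lambda z)$. Its squared coefficients sum to at most
$$B^2\sum_jc_j^2(1-\lambda^j)^2\lesssim\sum_{j\ge1}j^{-1-\alpha}\min(1,j/p)^2\lesssim p^{-\alpha}.$$
By Hoeffding's inequality, with high probability this process is $O(p^{-\alpha/2}\sqrt{\log n})$ for all $i$.

Let $\pi$ be $\pi^*$ truncated at $p'$ and rounded to the grid. This changes the process by $O(n^{-2})$ in $L^2$. By Chebyshev's inequality, with high probability the change is at most $1/n$ for all $i$.

Given the earlier blocks, the design points of the current block are i.i.d., and $|\Delta-\bar\Delta|\le2e$ on the event (2). Hoeffding's inequality then gives, with high probability,
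$$\max_i\Big|\sum_{j=0}^{p'}\pi_j\{\Delta(X_{i-j})-\bar\Delta\}\Big|\lesssim e\sqrt{\log n}.$$
Let $a$ be $\bar\Delta\sum_{j=0}^{p'}\pi_j$ rounded to the grid. The residual of the candidate $(\pi,a)$ is $\sum_{j=0}^{p'}\pi_j\{\varepsilon_{i-j}+\Delta(X_{i-j})\}-a$. By the bounds above it is within $u$ of $\eta_i$ for all $i$, so this candidate survives.

If $|\zeta_i|>1+2u$, then $|Y_i-m(X_i)-\widehat\varepsilon_i|>1+u$, because $2e\le u$. Since $\widehat\varepsilon_i$ is a median, at least half of the remaining candidates are then discarded. The first assertion follows from (4).

The difference $\zeta_i-\eta_i$ is measurable with respect to $\mathcal G_{i-1}=\sigma(\eta_l,X_l:l<i)$. If it is at least $-3u$, then $\eta_i\ge1-u$ implies $\zeta_i\ge1-4u$. Otherwise $\eta_i\le-1+u$ implies $\zeta_i<-1-2u$. Thus
$$\mathbb P(\zeta_i\ge1-4u\ \text{ or }\ \zeta_i<-1-2u\mid\mathcal G_{i-1})\gtrsim(u\wedge1)^\gamma .$$
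The number of these events stochastically dominates a binomial variable with mean of order $k\log n$. At most $k/2$ of them are of the second kind, which proves the second assertion. ∎

**Proof of Lemma 2.** Let $G(x)=1/(1+\exp(-x))$. Define $q$ by $\sum_iG_i=k$, where $G_i=G((\zeta_i-q)/u)$, and put $w_i=G_i(1-G_i)$.

On the event of Lemma 1, the sum defining $q$ exceeds $k$ at $1+2u$ and is below $k$ at $1+2u+u\log^2n$. Hence $q$ lies between these values. At most $k/2$ of the $\zeta_i$ then exceed $q$, so
$$k\ge\sum_iw_i\ge\tfrac12\sum_{\zeta_i\le q}G_i\ge k/4.\tag6$$

Let $(\omega_i)$ be one of the weight sequences $(G_i)$, $(w_i)$ or $(k/n_0)$. We claim that, with high probability,
$$\Big|\sum_{X_i\in W}\omega_iD(X_i)-\Big(\sum_i\omega_i\Big)\int_WDf_X\Big|\lesssim\sqrt{kh}\,\log n\,\sup_W|D|\tag7$$
for all windows $W$ and all polynomials $D$ of degree at most $2s-2$.

By equivalence of norms it suffices to treat the monomials $((x-x_W)/h)^l$, where $x_W$ is the left endpoint of $W$. Replace $q$ by a point of a deterministic grid of mesh $u/n^2$ in the interval found above. For the nearest grid point, this changes each weight by at most $n^{-2}$.

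For a fixed grid point, the expression in (7) is a martingale with increments bounded by one, because $X_i$ is independent of $(\mathcal G_{i-1},\eta_i)$. Its predictable variation is $O(kh)$ whenever the weights sum to at most $2k$. Freedman's (1975) inequality bounds the probability of a deviation of size $t$ with variation at most $V$ by $2\exp\{-t^2/(2V+2t)\}$. Taking $t=\sqrt{kh}\log n$ and a union bound proves (7).

Now take a window whose closure does not contain $\theta$. Let $Q^*$ be the Taylor polynomial of degree $s-1$ of $\mu-\bar\Delta+q$ at $x_W$. For $X_i\in W$ we have $Z_i-Q^*(X_i)=\zeta_i-q+r_i$, with $|r_i|\le Bh^s$.

Let $D$ have degree less than $s$ and $\sup_W|D|=\delta/2$, and write $D_i=D(X_i)$. By the mean value theorem, the derivative of (5) at $Q^*+D$ in the direction $D$ equals
$$\sum_{X_i\in W}D_i\Big(\frac k{n_0}-G_i\Big)+\frac1u\sum_{X_i\in W}\tilde w_iD_i(D_i-r_i).$$
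Here $\tilde w_i\asymp w_i$, since $|(\log G')'|\le1$ and $|D_i-r_i|\le u$.

In the first sum, the main terms given by (7) cancel. For the second, use (6), (7) and $\int_WD^2f_X\gtrsim h\delta^2$. By (3), the derivative is at least
$$\frac{kh\delta}{u}\big(C^{-1}\delta-Ch^s\log n\big)>0 .$$
By convexity, minimisers exist and all lie within $\delta/2$ of $Q^*$ on $W$. The lemma follows with $a_*=q-\bar\Delta$, which is the same for every window. ∎

**Proof of Lemma 3.** Pairs close enough to $(\mu,a_*)$ pass the selection rule, so the selected pair passes it. Let $\theta_1\le\theta_2$ be $\theta$ and $\widehat\theta$ in increasing order. For a suitable constant,
$$\widehat\mu-\mu-\text{const}=g+a_1(x-\theta_1)_++a_2(x-\theta_2)_+$$
is bounded by $3\delta$ at distance at least $2h$ from both kinks. Here $B^{-1}\le|a_j|\le B$ and $|g^{(s)}|\le2B$.

In particular, $|g|\le3\delta$ on $[\theta_1-3h,\theta_1-2h]$. Taylor's theorem and equivalence of norms on polynomials give $|g|\lesssim\delta$ on $J=[\theta_1-3h,\theta_1+7h]$. If $\theta_2\ge\theta_1+4h$, evaluation at $\theta_1+2h$ gives $h\lesssim\delta$, contradicting (3).

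Hence $\theta_2<\theta_1+4h$. The affine function $a_1(x-\theta_1)+a_2(x-\theta_2)$ is then $O(\delta)$ on $[\theta_1+6h,\theta_1+7h]$, and therefore on $J$. Evaluation at $\theta_1$ gives $\theta_2-\theta_1\lesssim\delta$. It follows that the displayed function is $O(\delta)$ on $J$, and hence everywhere. ∎

### 5.2. Tools for the lower bounds

The notation of Section 4 is no longer in force. Write $\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)^T$, and let $S$ be the $n\times n$ lower shift matrix. Given $(\eta_i)_{i\le0}$, the vector $\varepsilon$ is an affine function of $(\eta_1,\dots,\eta_n)$ with matrix $T=c(S)$. Put $U=T^{-1}$, $T_0=c^0(S)$ and $U_0=T_0^{-1}$. The binomial series gives
$$U_0=I-\sum_{j\ge1}a_jS^j,\qquad a_j>0,\quad a_1=d,\quad\sum_ja_j=1.\tag8$$

We use three standard facts.

* **(F1)** A submatrix of a Toeplitz or Hankel matrix has norm at most the sup-norm of its symbol.
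* **(F2)** Let $\xi_j$ be i.i.d. and centred, and let $\Xi_m=\sup_{|z|\le1}|\sum_{j=1}^m\xi_jz^j|$ with $m\le n^2$. If $|\xi_j|\le1$, then $\mathbb P(\Xi_m>\sqrt m\log n)$ is smaller than every power of $1/n$. If only $\mathbb E\xi_j^2\lesssim1$, then $\mathbb E\,\Xi_m\lesssim\sqrt{m\log n}$. These Salem–Zygmund bounds follow from Hoeffding's inequality on a grid of $m^2$ points of the circle, after symmetrisation in the second case.
* **(F3)** If $w$ has independent coordinates with absolutely continuous densities and Fisher informations $I_j$, then $\mathrm{TV}(w,w+x)\le(\sum_jI_jx_j^2)^{1/2}$. Here $\mathrm{TV}$ is the total variation distance between the laws.

The first lemma uses the usual pair of change-point hypotheses (compare Goldenshluger et al., 2006).

**Lemma 4.** *Draw $c$ from a prior with $\mathbb P(c\in\mathscr N_\alpha)\to1$, and let $N\ge n$. Suppose that*
$$\mathbb E_v\,\mathrm{TV}(\varepsilon,\varepsilon+v)\lesssim o(1)+\omega\sqrt N\tag9$$
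*for every random vector $v$ with $\mathbb Evv^T=\omega^2I$, where the distance is computed for fixed $v$. Then, for some constant $C$,*
$$\liminf_n\mathcal R_n\big(C^{-1}(N\log n)^{-s/(2s+1)},\mathscr N_\alpha\big)\ge\tfrac12.$$
*If (9) holds for the pairs $(c,\varepsilon)$ and $(c,\varepsilon+v)$, the same is true of $\mathcal R_n^*$.*

*Proof.* Let $\varphi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $h=(N\log n)^{-1/(2s+1)}$, $\delta=h^s/C_0$, and
$$\mu_0(x)=(x-\tfrac12)_+,\qquad\psi(x)=(x-\tfrac12-\delta)_+-\mu_0(x)+\delta\varphi\big((x-\tfrac12)/h\big).$$
The function $\psi$ is bounded by $\delta$ and vanishes outside $[\frac12,\frac12+h]$. For large $C_0$, both $\mu_0$ and $\mu_1=\mu_0+\psi-\mathbb E\psi(X_1)$ belong to $\mathscr F_s$. Their kinks are $\delta$ apart.

The variables $v_i=(\mu_1-\mu_0)(X_i)$ are i.i.d. and centred, with variance $\omega^2\lesssim\delta^2h=o(1/N)$. By (9), the two mixture laws of the data are at distance $o(1)$. For any estimator, the two probabilities of an error of at least $\delta/2$ therefore sum to at least $1-o(1)$. The prior mass outside $\mathscr N_\alpha$ contributes $o(1)$. ∎

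If $f_\eta$ has finite Fisher information, take $c=c^0$ and shift the innovations by $U_0v$. Then (F3) gives (9) with $N=n$, as claimed in Remark 1.

**The prior.** For $\sqrt n\le p\le n^2$, put $\tau=p^{-(1+\alpha)/2}\log^{-2}n$ and
$$c(z)=c^0(z)+b(z),\qquad b(z)=\sum_{p<j\le2p}b_jz^j.$$
The $b_j/\tau$ are i.i.d. with density $\cos^2(\pi x/2)$ on $[-1,1]$. Each $b_j$ has Fisher information $\pi^2/\tau^2$, and $|b_j|/c_j^0\lesssim\log^{-2}n$. By (F2), with probability tending to one $\sup_{|z|\le1}|b(z)|\le p^{-\alpha/2}$, and then $|c(z)|\ge\frac12$. Thus $\mathbb P(c\in\mathscr N_\alpha)\to1$.

For fixed innovations, $\varepsilon$ is affine in $b$, with matrix
$$M=(\eta_{i-j})_{1\le i\le n,\ p<j\le2p}.$$

**Marking the edge.** Assume (E$_\gamma$), and let $\varrho$ be small. Choose a smooth function $\vartheta$ with values in $[0,1]$ and $|\vartheta'|\le2/\varrho$, equal to $0$ for $|x|\ge1-\varrho$ and to $1$ for $|x|\le1-2\varrho$.

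*Marking at width $\varrho$* means marking each index $i$ independently, with conditional probability $1-\vartheta^2(\eta_i)$. An index is marked with probability $O(\varrho^\gamma)$. Given the marks, the innovations are independent, and the unmarked ones have density $f_\varrho\propto\vartheta^2f_\eta$. This density is $C^1$ on $\mathbb R$, with Fisher information
$$I_\varrho\lesssim\int\vartheta'^2f_\eta+\int\vartheta^2f_\eta'^2/f_\eta\lesssim\varrho^{\gamma-2}.\tag{10}$$
Splitting off a smooth component in order to integrate by parts is a known device; see Bally and Caramellino (2016).

### 5.3. Proof of the lower bound in Theorem 1

Use the prior with $p=\lceil n^{2/(2+\gamma\alpha)}\rceil$. Mark the indices $1,\dots,n$ at the width given by $n\varrho^\gamma=p\log^{-6}n$, and let $A$ be the marked set. Since $0<\gamma<2$, both $n/p$ and $p^{1+\alpha}/n$ exceed a positive power of $n$. Also,
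$$N:=n\varrho^{\gamma-2}+\tau^{-2}+n\log^2n\lessapprox p^{1+\alpha}\asymp n^{(2+2\alpha)/(2+\gamma\alpha)}.$$
It suffices to prove (9) for this $N$. We shall produce the shift $v$ by moving $b$ and the unmarked innovations, while the marked innovations stay fixed.

**Step 1: a good event.** Let $k=\lfloor p\log^{-5}n\rfloor$, and let $r_0$ be a large fixed integer. Let $\Omega$ be the event on which:

1. $\sup_{|z|\le1}|b(z)|\le p^{-\alpha/2}$;
2. $\sup_{|z|=1}|\sum_{i\in J}\eta_iz^i|\le2\sqrt n\log n$ for all integer intervals $J\subset[-n,n]$;
3. $\frac12\sigma_\eta\sqrt p\,|x|\le|M^Tx|\le2\sigma_\eta\sqrt p\,|x|$ for all $x$ with at most $k$ nonzero entries;
4. $|A|\le k/\sqrt{\log n}$, and $A$ contains no $r_0$ consecutive integers.

We claim that $\mathbb P(\Omega^c)\lesssim n^{-5}$. Items 1 and 2 follow from (F2). Item 4 follows from Chernoff's bound and the estimate $n(Cp/n)^{r_0}$ for the probability of a run.

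For item 3 we use the following result of Krahmer, Mendelson and Rauhut (2014, Theorem 1.1 and its subgaussian version in their Section 4). Take any $p$ fixed rows of a circulant matrix of order $n'$, generated by independent subgaussian variables with mean zero and variance one, and divide them by $\sqrt p$. Suppose $p\ge Ck\log^2k\log^2n'$, where $C$ depends only on the subgaussian constant. Then, with probability at least $1-\exp(-\log^2k\log^2n')$, this matrix preserves the squared norms of all $k$-sparse vectors within a factor $1\pm\frac12$.

This applies to $M^T/\sigma_\eta$, which is a submatrix of such a circulant matrix with $n'=2n$.

Fix $A$ and $(\eta_i)_{i\le0}$, and regard $\Omega$ as a closed set of points $w=(\eta_1,\dots,\eta_n,b)\in\mathbb R^{n+p}$. Define
$$\chi(w)=\big(1-n^2\operatorname{dist}(w,\Omega)\big)_+,$$
with $\chi=0$ if the set is empty. On the support of $\chi$, item 4 holds, and items 1–3 hold with their constants relaxed by a factor of two.

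**Step 2: the filter can control the marked innovations.** Let $K=UM$. A subscript $A$ denotes restriction to the rows in $A$. We show that on the support of $\chi$,
$$\|U\|\le2,\qquad\|M\|\lesssim\sqrt n\log n,\qquad|K_A^Tx|\gtrsim\sqrt p\,|x|\quad(x\in\mathbb R^A).\tag{11}$$
The first two bounds follow from (F1) and items 1 and 2. Since $U-U_0=-Ub(S)U_0$, we also have
$$\|(U-U_0)M\|\lesssim p^{-\alpha/2}\sqrt n\log n=o(\sqrt p).$$
It is therefore enough to bound $|M^Ty|$ from below, where $y=U_0^Tx$ and $x$ is a unit vector supported on $A$.

Every run in $A$ has fewer than $r_0$ points. The largest eigenvalue of a path graph therefore gives $\langle x,Sx\rangle\le\cos(\pi/r_0)$. By (8),
$$|y|\ge\langle x,y\rangle=\sum_ja_j\big(1-\langle x,S^jx\rangle\big)\ge d\{1-\cos(\pi/r_0)\},\qquad\|y\|_1\le2\sqrt{|A|}.$$
Split $y=y_0+y_1+\cdots$ into groups of $k$ coordinates, in decreasing order of magnitude. Then
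$$\sum_{l\ge1}|y_l|\le\|y\|_1/\sqrt k=o(1),$$
and so $|y_0|\gtrsim1$. Applying item 3 to each group gives $|M^Ty|\gtrsim\sqrt p$. This proves (11).

**Step 3: integration by parts.** Put $H=K_A^+U_A$, with $H=0$ if $A$ is empty. By (11), $H$ is smooth near the support of $\chi$, and $\|H\|\lesssim p^{-1/2}$ on that support. Define a vector field $V=(V^\eta,V^b)$ by
$$V^\eta=Uv-KHv,\qquad V^b=Hv.$$
It has two properties:
$$TV^\eta+MV^b=v,\qquad V^\eta_i=0\quad(i\in A).$$
The first says that the derivative of $\varepsilon$ along $V$ is $v$. The second says that $V$ moves only those coordinates which, given $A$, have compactly supported $C^1$ densities.

Let $\ell_i=(f_\varrho'/f_\varrho)(\eta_i)$ for $i\notin A$, and $\ell_i=0$ for $i\in A$. Let $\ell^b$ be the gradient of the log-density of $b$. Take a smooth function $\Phi:\mathbb R^n\to[0,1]$ with bounded gradient. Integrating by parts in the moving coordinates gives
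$$\mathbb E\big[\chi\{\Phi(\varepsilon+v)-\Phi(\varepsilon)\}\big]=-\int_0^1\mathbb E\Big[\Phi(\varepsilon+tv)\big\{\chi(\ell\cdot V^\eta+\ell^b\cdot V^b+\operatorname{div}V)+V\cdot\nabla\chi\big\}\Big]dt.\tag{12}$$
The divergence may be taken over all $n+p$ coordinates, since the marked components of $V$ vanish identically.

The matrix $U$ does not depend on the innovations. Row $i$ of $K$ depends only on $b$ and $(\eta_l)_{l<i}$. Consequently
$$\operatorname{div}V=\sum_{p<j\le2p}\big((D_jH)v\big)_j,\qquad D_j=\frac{\partial}{\partial b_j}-\sum_{i=1}^nK_{ij}\frac\partial{\partial\eta_i}.$$
Thus $\ell\cdot V^\eta+\ell^b\cdot V^b+\operatorname{div}V=\Lambda\cdot v$, where, with $e_j$ the coordinate vectors,
$$\Lambda=U^T\ell-H^TK^T\ell+H^T\ell^b+\sum_j(D_jH)^Te_j.\tag{13}$$
The vector $\Lambda$ does not depend on $v$.

**Step 4: the size of $\Lambda$.** The pairs $(\eta_i,\ell_i)$ are i.i.d. and independent of $b$, with $\mathbb E\ell_i=0$ and $\mathbb E\ell_i^2\le I_\varrho$. Hence
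$$\mathbb E\chi|U^T\ell|^2\lesssim nI_\varrho,\qquad\mathbb E\chi|H^T\ell^b|^2\lesssim p^{-1}\mathbb E|\ell^b|^2\lesssim\tau^{-2}.$$
Given $b$, each sum $\sum_iK_{ij}\ell_i$ is a martingale. Also $\|K\|_F^2\le4np$ when $\|U\|\le2$, and this last event depends only on $b$. Therefore
$$\mathbb E\chi|H^TK^T\ell|^2\lesssim p^{-1}\,\mathbb E\big[\mathbf 1_{\{\|U\|\le2\}}|K^T\ell|^2\big]\lesssim nI_\varrho .$$

For the last term of (13), note first that $D_jU=-US^jU$. Let $m_j$ be column $j$ of $M$. The operator $D_j$ moves the innovations in the direction $-Um_j$. Since $U$ commutes with $S$, column $l$ of $D_jM$ is $-US^lm_j$.

The matrix with columns $S^lm_j$ is a Toeplitz submatrix with symbol $\sum_{i=1}^n\eta_{i-j}z^i$. By (F1) and item 2, its norm is $O(\sqrt n\log n)$. It follows that $\|D_jK\|\lesssim\sqrt n\log n$ on the support of $\chi$.

Differentiating the pseudo-inverse gives
$$D_jK_A^+=-K_A^+(D_jK_A)K_A^++(I-K_A^+K_A)(D_jK_A)^T(K_AK_A^T)^{-1}.$$
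With (11), this yields
$$\|D_jH\|\lesssim p^{-1}\sqrt n\log n+p^{-1/2}\lesssim p^{-1}\sqrt n\log n.$$
The last term of (13) has $p$ summands, so its norm is $O(\sqrt n\log n)$. Combining the four bounds with (10) gives $\mathbb E\chi|\Lambda|^2\lesssim N$.

**Step 5: conclusion.** We have $\mathbb E(1-\chi)\lesssim n^{-5}$. The gradient of $\chi$ in the moving coordinates is bounded by $n^2$ and vanishes almost everywhere on $\Omega$. Also $|V|\lesssim n|v|$ on the support of $\chi$. Taking the supremum over $\Phi$ in (12) therefore gives
$$\mathrm{TV}(\varepsilon,\varepsilon+v)\lesssim n^{-5}+\mathbb E\chi|\Lambda\cdot v|+n^{-2}|v|.$$
Since $\mathbb Evv^T=\omega^2I$, averaging over $v$ bounds the middle term by $\omega(\mathbb E\chi|\Lambda|^2)^{1/2}\lesssim\omega\sqrt N$, and the last term by $\omega$. This proves (9). ∎

### 5.4. The remaining lower bounds

Let $R=\lceil\log^4n\rceil$.

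**Lemma 5.** *Let $M_1,\dots,M_R$ be i.i.d. matrices of order $n$. Suppose $M_1$ is obtained from a Toeplitz or Hankel matrix generated by $2n-1$ i.i.d. centred variables $\xi_i$ with $\mathbb E\xi_i^2\lesssim1\lesssim\mathbb E|\xi_i|$. Some columns may be replaced by zero, independently of the $\xi_i$, each with probability at most $\frac12$. Then $\sum_lM_lM_l^T\succeq nI$ with probability tending to one.*

*Proof.* For a unit vector $x$, the Marcinkiewicz–Zygmund inequality and concavity give
$$\mathbb E\Big|\sum_ix_i\xi_i\Big|\gtrsim\mathbb E\Big(\sum_ix_i^2\xi_i^2\Big)^{1/2}\ge\mathbb E|\xi_1|.\tag{14}$$
Hence $\mathbb E|M_1^Tx|\ge n^{-1/2}\mathbb E\|M_1^Tx\|_1\gtrsim\sqrt n$, while $\mathbb E|M_1^Tx|^2\lesssim n$.

By (F1) and (F2), the event $E_l=\{\|M_l\|^2\le n\log^2n\}$ has probability $1-o(1)$. The Cauchy–Schwarz inequality then gives $\mathbb E[|M_1^Tx|\mathbf 1_{E_1}]\gtrsim\sqrt n$, uniformly in $x$. So the least eigenvalue $\lambda$ of $\sum_l\mathbb E[M_lM_l^T\mathbf 1_{E_l}]$ satisfies $\lambda\gtrsim nR$.

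We apply the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). For independent positive semidefinite summands of order $n$ and norm at most $t$, it bounds the probability that the least eigenvalue of the sum is below $\lambda/2$ by $n\exp\{-\lambda/(8t)\}$. With $t=n\log^2n$ this tends to zero. ∎

**Proof of Theorem 3.** Use the prior with $p=2nR$. Divide the columns of $M$ into consecutive groups of $n$ and keep every second group. These groups involve disjoint sets of innovations. By Lemma 5, $MM^T\succeq nI$ with probability tending to one.

On this event, condition on all the innovations and shift $b$ by $M^+v$. This shifts $\varepsilon$ by $v$, so (F3) gives
$$\mathrm{TV}(\varepsilon,\varepsilon+v)\le o(1)+\pi|v|/(\tau\sqrt n).$$
Thus (9) holds with $N=\tau^{-2}\lessapprox n^{1+\alpha}$, and Lemma 4 applies. ∎

**Proof of the lower bound in Theorem 2.** Here the filter is revealed, and innovations from before the sample will absorb the shift at the marked times.

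Put $r=\lceil2\log n\rceil$ and use the prior with $p=2n(r+1)R$. Since $p>n$, we have $T=T_0$. Mark the indices $1,\dots,n$ at width $\varrho=n^{-\alpha/2}$, obtaining a set $A$. Mark the indices $i\le0$ at width $\varrho'=\log^{-2/\gamma}n$.

Let $(o_t)_{t=0}^r$ be the unit vector proportional to $\big((-1)^t\binom rt\big)_t$. Consider the lags
$$l=p+2n(r+1)g+j,\qquad0\le g<R,\quad1\le j\le n.$$
To each such $l$, attach the direction that moves $\eta_{-l-2nt}$ by $o_t$ for $0\le t\le r$. These directions are orthonormal. Replace a direction by zero if it involves a marked index, which happens with probability $O(r/\log^2n)=o(1)$.

Let $\Gamma$ be the $n\times nR$ matrix of derivatives of $\varepsilon$ in these directions. A retained column has entries $\sum_to_tc_{i+l+2nt}$.

The contribution of $c^0$ to $\Gamma$ is negligible. Indeed, $c_j^0=\mathbb EW^j$ for $W\sim\mathrm{Beta}(d,1-d)$. For $j\ge p\ge2nr$, it follows that
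$$\Big|\sum_to_tc^0_{j+2nt}\Big|\le\mathbb E\big[W^j(1-W^{2n})^r\big]\le4^{-r}\le n^{-2}.$$
This contribution therefore has norm at most $\sqrt R/n=o(\tau\sqrt n)$.

The contribution of $b$, divided by $\tau$, consists of $R$ i.i.d. Hankel blocks with some columns replaced by zero. By (14), they satisfy the hypotheses of Lemma 5. With probability tending to one, $\Gamma$ therefore has full row rank and
$$\|\Gamma^+\|^2\lesssim(\tau^2n)^{-1}\lessapprox n^\alpha.$$

Condition on $b$ and the marks, and let $P_A$ be the coordinate projection on $A$. Shift $(\eta_1,\dots,\eta_n)$ by $(I-P_A)U_0v$. Move the past innovations along the directions above, with coefficients $\Gamma^+T_0P_AU_0v$. Only unmarked innovations move, and $\varepsilon$ is shifted by exactly $v$.

The columns of $T_0$ have bounded norm, so $\|T_0P_AU_0\|_F^2\lesssim|A|$. By (F3) and (10), condition (9) holds for the pairs $(c,\varepsilon)$ and $(c,\varepsilon+v)$, with
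$$N\lessapprox n\varrho^{\gamma-2}+n^\alpha I_{\varrho'}\,\mathbb E|A|\lessapprox n^{1+\alpha-\gamma\alpha/2}.$$
Lemma 4 gives the lower bound with the first exponent in the definition of $\rho_2$.

The second exponent is smaller only when $\alpha/2>s/(1+\gamma s)$, which forces $\gamma>1$. In that case take $c=c^0$. Use the hypotheses $\mu_0$ and $\mu_0+\psi$ from the proof of Lemma 4, now with $h=(n\log n)^{-1/(1+\gamma s)}$.

Under (E$_\gamma$), the squared Hellinger distance between $f_\eta$ and its shift by $t$ is $O(|t|^\gamma)$. Indeed, points within $2|t|$ of the endpoints carry mass $O(|t|^\gamma)$ under both laws. The remaining points contribute at most $Ct^2\int_{|t|}^\infty x^{\gamma-3}dx$.

Condition on the design and on $(\eta_i)_{i\le0}$, and put $v_i=\psi(X_i)$. After multiplication by $U_0$, the two laws of the responses are product measures that differ by the shift $U_0v$. By (8) and Young's inequality, their squared Hellinger distance is at most a constant times
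$$\sum_i|(U_0v)_i|^\gamma\le2^\gamma\sum_i|v_i|^\gamma.$$
Its expectation is $O(nh\delta^\gamma)=o(1)$, so the total variation distance tends to zero. The kinks are $\delta\asymp(n\log n)^{-s/(1+\gamma s)}$ apart, and the testing argument of Lemma 4 completes the proof. ∎
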